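\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\alg}[1]{\textsf{\small #1}}

\title{Steadying the Path: Curvature-Free Stochastic Geodesically Convex Optimization by Loopless Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an expected smooth geodesically convex loss on a Riemannian manifold. The classical guarantee for Riemannian \alg{SGD} degrades with negative curvature, and known ways around this use implicit steps or a narrower notion of convexity. We show that an explicit method pays nothing for curvature. Riemannian \alg{PAGE}, with linearly increasing stepsizes and a decreasing refresh probability, has last-iterate error $\cO(LR^2/K+\sigma R/\sqrt K)$ after $\cO(K)$ expected gradient evaluations on every complete manifold. Here $L$ is the smoothness, $R$ the initial distance and $\sigma^2$ the gradient variance at the solution. No curvature bound or bounded domain is assumed, and the rate is optimal already on the real line. A two-phase version attains the minimax squared gradient norm $\sigma^2/N$ from $N$ evaluations, with leading constant one. In contrast, we construct a Hadamard surface on which Riemannian \alg{SGD} with nonincreasing stepsizes is polynomially slower. We also show that for unstructured gradient noise no method can be free of curvature.
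\end{abstract}

\section{Introduction}

We consider the stochastic optimization problem
\begin{equation}\label{eq:problem}
\min_{x\in\M}\ f(x):=\E_{\xi}\left[f_\xi(x)\right],
\end{equation}
where $\M$ is a complete connected Riemannian manifold and every loss $f_\xi$ is geodesically convex (g-convex) and $L$-smooth. A method may draw independent samples $\xi$ and evaluate their gradients.

This is the basic model of learning from a stream with a manifold-valued parameter. On $d\times d$ positive definite matrices with the affine-invariant metric, the losses $\log\operatorname{tr}(A_\xi X)-\frac1d\log\det X$ with $0\ne A_\xi\succeq0$ are g-convex and $1$-smooth. Rank-one $A_\xi$ give Tyler's scatter estimator \citep{wiesel}. Fr\'echet means on Hadamard manifolds are another example, with losses that are smooth on bounded sets.

In Euclidean space, \alg{SGD} solves \eqref{eq:problem} at the optimal rate $LR^2/K+\sigma R/\sqrt K$; see \citet{srebro,woodworth} for bounds of this type. Variance reduction therefore has nothing to add there.

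Riemannian \alg{SGD} (\alg{R-SGD}) was analyzed by \citet{bonnabel}. \citet[Theorem 14]{zhangsra} proved the rate
\begin{equation}\label{eq:zs}
\cO\left(\frac{\zeta LD^2}{K}+\frac{\sqrt\zeta\,\sigma D}{\sqrt K}\right),\qquad \zeta=\frac{\sqrt{|\kappa|}D}{\tanh(\sqrt{|\kappa|}D)},
\end{equation}
for a domain of diameter $D$, sectional curvature in $[\kappa,0]$ and variance at most $\sigma^2$ everywhere. The factor $\zeta$ grows linearly in $D$. For nonsmooth problems it cannot be avoided by deterministic methods \citep{crisc26,wu26}.

Two routes around $\zeta$ are known. One restricts the losses to be horospherically convex \citep{criskim,sahin}. The other uses proximal steps \citep{bacak}. The strongest result of the second kind that we know is the curvature-free regret bound of \citet{roux}, for compact domains in Hadamard manifolds with curvature bounded below. Their implementation by explicit gradient steps costs a factor polynomial in $\zeta$. Their other implementation has only logarithmic dependence on curvature, but each of its steps solves a subproblem that may be hard. This leaves the following question.

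\begin{quote}
\emph{Can a method that uses only stochastic gradients, exponential maps and parallel transport solve \eqref{eq:problem} at the Euclidean rate, whatever the curvature?}
\end{quote}

Our starting point is the work of \citet{dmr} on loopless Riemannian variance reduction. Their \alg{R-PAGE} method transports a gradient estimator along the iterates, corrects it by a gradient difference, and refreshes it on a coin flip. They analyze it for non-convex and Polyak--\L ojasiewicz problems. That analysis compares only consecutive points, so curvature never enters. A convex analysis must also control the distance to a minimizer, which is where $\zeta$ normally appears. We show that the same estimator supplies this control.

\section{Contributions}

We answer the question affirmatively and identify what the answer depends on.
\begin{itemize}
\item We give a schedule under which \alg{R-PAGE} reaches error $\varepsilon$ with $\cO(LR^2/\varepsilon+\sigma^2R^2/\varepsilon^2)$ gradient evaluations on every complete manifold (Theorem~\ref{thm:main}). The constants are absolute and there are no logarithmic factors. The bound is optimal among all estimators (Theorem~\ref{thm:line}). The assumptions are needed only on a ball, and we bound the probability of leaving it.
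\item Under quadratic growth with constant $\mu$, restarts give $\cO(\frac L\mu\log\frac{\mu R^2}\varepsilon+\frac{\sigma^2}{\mu\varepsilon})$ (Theorem~\ref{thm:growth}). Without any growth condition, a second phase gives the exact asymptotic minimax constant for the gradient norm (Theorem~\ref{thm:sharp}).
\item We prove that \alg{R-SGD} with nonincreasing stepsizes does not attain the Euclidean rate under the same assumptions (Theorem~\ref{thm:sgd}). In one regime its error is $\widetilde\Omega(K^{-3/4})$, while that of \alg{R-PAGE} is $\cO(K^{-1})$.
\item If the noise is only assumed to have bounded variance, the factor $\sqrt\zeta$ in \eqref{eq:zs} is necessary for every method (Theorem~\ref{thm:box}).
\end{itemize}

\section{Preliminaries}

We write $d$ for the Riemannian distance, $\Exp$ for the exponential map, and $\nabla$, $\nabla^2$ for the Riemannian gradient and Hessian. By completeness, $\Exp$ is defined everywhere and any two points are joined by a minimizing geodesic. Geodesics need not be unique. In the algorithm, $\Gamma_{x^k}^{x^{k+1}}$ denotes parallel transport along the geodesic that the step follows.

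Fix $x^*\in\M$ and $\rho\in(0,\infty]$, and let $\X=\{x:d(x,x^*)<\rho\}$. The main case is $\rho=\infty$, that is, $\X=\M$.

\begin{assumption}[Convex smooth losses]\label{ass:loss}
The map $(\xi,x)\mapsto f_\xi(x)$ is measurable. Every $f_\xi$ is $C^2$ on $\X$ and satisfies $0\preceq\nabla^2f_\xi\preceq LI$ there.
\end{assumption}

\begin{assumption}[Variance at the solution]\label{ass:noise}
We have $\E|f_\xi(x^*)|<\infty$, $\E\nabla f_\xi(x^*)=0$ and $\E\norm{\nabla f_\xi(x^*)}^2\le\sigma^2$.
\end{assumption}

By dominated convergence, $f$ is $C^2$ on $\X$ and $\nabla f=\E\nabla f_\xi$. Convexity along geodesics from $x^*$ shows that $x^*$ minimizes $f$ on $\X$. We write
\[
\delta(x)=f(x)-f(x^*),\qquad s(x)^2=\E\norm{\nabla f_\xi(x)-\nabla f(x)}^2 .
\]
The next assumption is used only in Theorem~\ref{thm:growth}. It follows from $\mu$-strong g-convexity of $f$.

\begin{assumption}[Quadratic growth]\label{ass:growth}
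For some $\mu\in(0,L]$, $\delta(x)\ge\frac\mu2d(x,x^*)^2$ on $\X$.
\end{assumption}

Two lemmas take the place of the usual triangle comparison. Both are proved in Appendix~\ref{app:aux}.

\begin{lemma}[Cocoercivity along a geodesic]\label{lem:coco}
Let Assumptions~\ref{ass:loss} and~\ref{ass:noise} hold, and let $\gamma:[0,h]\to\X$ be a geodesic with velocity $v$. Identify its tangent spaces by parallel transport, and put $a=\langle v,\nabla f(\gamma(h))-\nabla f(\gamma(0))\rangle$. Then $a\ge0$, and for all $\tau,\tau'\in[0,h]$,
\[
\E\norm{\nabla f_\xi(\gamma(\tau'))-\nabla f_\xi(\gamma(\tau))}^2\le hLa,\qquad |s(\gamma(\tau'))-s(\gamma(\tau))|\le\sqrt{hLa}.
\]
\end{lemma}

\begin{lemma}[First-order distance bound]\label{lem:dist}
Let Assumptions~\ref{ass:loss} and~\ref{ass:noise} hold. Every $x\in\X$ satisfies
\begin{equation}\label{eq:var}
s(x)\le\sigma+\sqrt{L\norm{\nabla f(x)}\,d(x,x^*)}.
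\end{equation}
If $\gamma$ is a geodesic in $\X$ and $r(\tau)=d(\gamma(\tau),x^*)$, then for almost every $\tau$,
\begin{equation}\label{eq:dist}
\frac{d}{d\tau}r^2\le-\delta(\gamma)-\frac{s(\gamma)^2-2\sigma^2}{2L}+2r\norm{\dot\gamma+\nabla f(\gamma)}.
\end{equation}
\end{lemma}

\section{Riemannian PAGE with Warm-Up}

\subsection{The gradient estimator and its schedule}

Algorithm~\ref{alg:page} is the \alg{R-PAGE} method of \citet{dmr} with time-varying parameters. We write $\nabla f_B(x)$ for the average gradient of $B$ fresh samples. All coins and samples are independent.

\begin{algorithm}[h]
\caption{\alg{R-PAGE} with time-varying parameters}\label{alg:page}
\begin{algorithmic}[1]
\State \textbf{Parameters:} initial point $x^0$, horizon $K$, stepsizes $h_k$, probabilities $p_k$, batch sizes $B_k$
\State $g^0=\nabla f_{B_0}(x^0)$
\For{$k=0,\dots,K-1$}
\State $x^{k+1}=\Exp_{x^k}(-h_kg^k)$
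\State $g^{k+1}=\begin{cases}\nabla f_{B_k}(x^{k+1})&\text{with probability }p_k,\\ \nabla f_\xi(x^{k+1})+\Gamma_{x^k}^{x^{k+1}}\big(g^k-\nabla f_\xi(x^k)\big)&\text{otherwise, with one fresh }\xi\end{cases}$
\EndFor
\end{algorithmic}
\end{algorithm}

Our schedule has one free parameter $\eta$:
\begin{equation}\label{eq:schedule}
h_k=\eta\,\frac{k+4}{K+4},\qquad p_k=\frac4{k+4},\qquad B_k=k+4 .
\end{equation}
It uses at most $6K+4$ gradient evaluations in expectation.

Inequality \eqref{eq:dist} contains no curvature, but it is useful only if the velocity of the path stays close to $-\nabla f$. For \alg{R-SGD} the discrepancy has the size of the noise at every step. For \alg{R-PAGE} it is small, because by Lemma~\ref{lem:coco} each correction adds to the squared error only an $\cO(h_kL)$ fraction of what it removes from $\norm{g^k}^2$.

Roughly, the remaining error multiplies our potential by $1+\cO(h_kL)$ each time $k$ doubles. With a constant stepsize these factors would multiply to a power of $K$. With the linear warm-up their product is bounded.

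\subsection{Convergence in the Convex Online Setting}

When $\rho<\infty$, a run that leaves $\X$ is regarded as failed.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:loss} and~\ref{ass:noise} hold, and let $x^0\in\X$ with $d(x^0,x^*)\le R$. Run Algorithm~\ref{alg:page} with schedule \eqref{eq:schedule}, $K\ge4$ and $0<\eta\le\frac1{1600L}$. Put $\Psi=6R^2+10^4\eta^2K\sigma^2$. There is an event $\cE$ of probability at least $1-\Psi/\rho^2$ on which the whole trajectory stays in $\X$, and
\[
\E\big[\mathbf 1_\cE\,\delta(x^K)\big]\le\frac{\Psi}{\eta K},\qquad
\E\big[\mathbf 1_\cE\norm{\nabla f(x^K)}^2\big]\le\frac{5\Psi}{\eta^2K^2},\qquad
\E\big[\mathbf 1_\cE\,d(x^K,x^*)^2\big]\le\frac\Psi2 .
\]
If $\rho=\infty$, the indicators can be dropped.
\end{theorem}

\begin{corollary}\label{cor:rate}
In Theorem~\ref{thm:main}, take $\eta=\min\{\frac1{1600L},\frac{R}{100\sigma\sqrt K}\}$. Then $\Psi\le7R^2$, the event $\cE$ has probability at least $1-7R^2/\rho^2$, and
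\[
\E\big[\mathbf 1_\cE\,\delta(x^K)\big]=\cO\left(\frac{LR^2}K+\frac{\sigma R}{\sqrt K}\right),\qquad
\E\big[\mathbf 1_\cE\norm{\nabla f(x^K)}^2\big]=\cO\left(\frac{L^2R^2}{K^2}+\frac{\sigma^2}K\right).
\]
\end{corollary}

\begin{corollary}\label{cor:cost}
If $\rho=\infty$, the expected numbers of gradient evaluations that suffice for $\E\,\delta(x^K)\le\varepsilon$ and for $\E\norm{\nabla f(x^K)}^2\le\varepsilon^2$ are, respectively,
\[
\#\mathrm{grad}=\cO\left(1+\frac{LR^2}\varepsilon+\frac{\sigma^2R^2}{\varepsilon^2}\right)
\qquad\text{and}\qquad
\#\mathrm{grad}=\cO\left(1+\frac{LR}\varepsilon+\frac{\sigma^2}{\varepsilon^2}\right).
\]
\end{corollary}

\subsection{Convergence in the Strongly Convex Online Setting}

Allowing $\rho<\infty$ matters here, because hyperbolic space carries no function that is both globally smooth and strongly g-convex \citep{crisboum}.

\begin{theorem}\label{thm:growth}
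Let Assumptions~\ref{ass:loss}--\ref{ass:growth} hold, let $x^0\in\X$ with $d(x^0,x^*)\le R$, and let $0<\varepsilon\le\mu R^2/2$. Put $J=\lceil\log_2(\mu R^2/\varepsilon)\rceil$. For $j=0,\dots,J-1$, run the method of Theorem~\ref{thm:main} from the previous output with
\[
\eta_j=\min\left\{\frac1{1600L},\frac{2^{-j}\mu R^2}{8\cdot10^4\sigma^2}\right\},\qquad K_j=\left\lceil\frac{48}{\mu\eta_j}\right\rceil .
\]
The final point $\widehat x$ satisfies $\E[\mathbf 1_\cE\,\delta(\widehat x)]\le\varepsilon$ for an event $\cE$ of probability at least $1-25R^2/\rho^2$. The expected cost is
\[
\#\mathrm{grad}=\cO\left(\frac L\mu\log\frac{\mu R^2}\varepsilon+\frac{\sigma^2}{\mu\varepsilon}\right).
\]
\end{theorem}

\subsection{The Exact Constant for the Gradient Norm}

Given a large budget $N$, put $\alpha=N^{-1/9}$ and $K=\lceil\alpha N\rceil$. First run the method of Corollary~\ref{cor:rate} for $K$ steps. From its output, run Algorithm~\ref{alg:page} for $K$ more steps with $B_0=N-9K$, $p_k=0$ and $h_k=\alpha^2/L$. Let $\widehat x$ be uniform among the iterates $x^0,\dots,x^{K-1}$ of the second phase.

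\begin{theorem}\label{thm:sharp}
Let Assumptions~\ref{ass:loss} and~\ref{ass:noise} hold with $\rho=\infty$ and $\sigma>0$, and let the initial distance be at most $R$. The two-phase method uses at most $N$ gradient evaluations in expectation, and
\[
\E\norm{\nabla f(\widehat x)}^2\le\big(1+\cO(N^{-1/9})\big)\frac{\sigma^2}N\qquad(N\to\infty).
\]
The implied constant depends only on $L$, $R$ and $\sigma$.
\end{theorem}

By Theorem~\ref{thm:line} below, the leading constant cannot be lowered.

\section{Riemannian SGD}

The factor $\zeta$ in \eqref{eq:zs} could conceivably be an artifact once the losses are convex and smooth. We show that curvature does slow down the iteration $x^{k+1}=\Exp_{x^k}(-\eta_k\nabla f_{\xi_k}(x^k))$. The instance is a funnel that leads into a long flat valley. The noise pushes across the funnel, and geodesics in that direction bend toward the wide end for either sign of the noise. This drift overcomes the slope of the valley.

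\begin{theorem}\label{thm:sgd}
Let $K\ge1$ and $\Lambda,\sigma,R>0$ satisfy $1/K\le\Lambda R/\sigma\le K$. There are a Hadamard surface, two equiprobable losses and a point $x^0$ with the following properties.
\begin{enumerate}
\item[(a)] Assumptions~\ref{ass:loss} and~\ref{ass:noise} hold with $\rho=\infty$ and $L=5\Lambda$, and $d(x^0,x^*)\le R$.
\item[(b)] Let $\frac1{100\Lambda\log(4K)}\ge\eta_0\ge\dots\ge\eta_{K-1}\ge0$ be any deterministic stepsizes. With probability at least $0.99$, every point $x$ in the geodesic convex hull of the \alg{R-SGD} iterates $x^0,\dots,x^K$ satisfies
\[
\delta(x)\ge\frac1{140}\sqrt{\frac{\Lambda\sigma R^3}K}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:gap}
Let $K\ge100$ and $\sigma=LR/\sqrt K$. There is an instance with parameters $L,\sigma,R$ on which \alg{R-PAGE} has expected error $\cO(LR^2/K)$, while \alg{R-SGD} has expected error
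\[
\Omega\left(\frac{LR^2}{K^{3/4}\sqrt{\log K}}\right)
\]
for all nonincreasing stepsizes $\eta_k\le1/L$ and all geodesic averaging schemes.
\end{corollary}

\section{Lower Bounds}

The first lower bound collects standard Euclidean arguments in the form we need. An \emph{estimator with budget $N$} sees the sampled losses in full. Its number of samples may be random, provided it is independent of the samples and has mean at most $N$. This includes Algorithm~\ref{alg:page}.

\begin{theorem}\label{thm:line}
Let $N\ge1$. Consider the instances on $\M=\mathbb R$ that satisfy Assumptions~\ref{ass:loss} and~\ref{ass:noise} with $\rho=\infty$ and $|x^*|\le R$. Every estimator $\widehat x$ with budget $N$ satisfies
\begin{align*}
\sup\E\,\delta(\widehat x)&=\Omega\left(\min\left\{LR^2,\frac{LR^2}N+\frac{\sigma R}{\sqrt N}\right\}\right),\\
\sup\E|f'(\widehat x)|^2&\ge\max\left\{\frac{L^2R^2}{8N^2},\ \frac{\sigma^2}{N+\pi^2\sigma^2/(LR)^2}\right\},
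\end{align*}
where the suprema are over these instances.
\end{theorem}

The second lower bound shows that some structure in the noise is needed. It adapts the information argument of \citet{hamilton}.

\begin{theorem}\label{thm:box}
Let $\M$ be the hyperbolic plane of curvature $\kappa<0$ and fix $x^0\in\M$. Suppose that $z:=R\sqrt{|\kappa|}\ge8$ and $N\ge\sigma^2z^3/(8L^2R^2)$. Suppose each query at $x$ returns $\nabla f(x)$ plus independent isotropic Gaussian noise of total variance $\sigma^2$. For every randomized method making $N$ queries there is a g-convex $L$-smooth $f$ with $d(x^0,x^*)=R$ on which its output satisfies
\[
\E\,\delta(\widehat x)\ge\frac{\sigma R}{15}\sqrt{\frac zN}.
\]
\end{theorem}

For $N\ge64\sigma^2/(LR)^2$, the largest admissible $z$ gives error $\Omega((L\sigma^2R^4/N)^{1/3})$. Thus no curvature-free rate in this oracle model is faster than $N^{-1/3}$.

\section{Conclusion}

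Smooth g-convex losses can be minimized from a stream at the optimal Euclidean rate on every complete manifold, using explicit steps only. The transported estimator makes this possible by keeping the velocity of the path close to the negative gradient.

Several points remain open. We have not optimized the constants, and our schedule needs the horizon in advance. We treat only problems whose solution is a critical point, so active constraints are not covered. Theorem~\ref{thm:sgd} concerns \alg{R-SGD} with nonincreasing stepsizes, and we do not know whether some other method with one gradient evaluation per sample attains the rate of Corollary~\ref{cor:rate}.

\appendix

\section{Extended Related Work}

\subsection{Riemannian Optimization}
Arguments that compare only consecutive iterates give curvature-free rates for non-convex problems \citep{rspider,dmr} and for strongly monotone games \citep{cai}. \citet{mrp} stress that boundedness of the iterates should be proved rather than assumed, and they prove it for deterministic methods. \citet{trip} obtain asymptotic efficiency of averaged \alg{R-SGD} at a nondegenerate minimizer, assuming that the iterates stay in a compact set.

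\subsection{Variance Reduction}
The recursive estimator is due to \citet{sarah}, as is the idea of charging its error to the decrease of $\norm{g^k}^2$ when the losses are convex. \citet{kasai} brought the estimator to manifolds. The coin-flip form is due to \citet{page}, and \citet{condat} analyze it for Euclidean finite sums with weakly convex components. Recursive estimators that forget at rate $1/k$ appear in Euclidean convex optimization in \citet{root} and \citet{levy}. Our potential adds an error term to a known potential for gradient descent, which combines distance, function gap and gradient norm \citep{taylor}.

\subsection{Making the Gradient Small}
In Euclidean space, recursive regularization \citep{allenzhu} gives sample complexity $\cO(\sigma^2\varepsilon^{-2}\log^3(LR/\varepsilon))$ for convex losses \citep{foster}. That result needs only $f$ to be smooth, but it assumes a uniform variance bound. \citet{diak} and \citet{yoon} obtain near-optimal rates for fixed-point and root-finding problems. \citet{root} attain the leading constant one under strong convexity. We are not aware of an earlier result with this constant for merely convex objectives.

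\section{R-PAGE: Convex Case}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assumption~\ref{ass:loss} stays true when $L$ is increased, so we may assume $\eta L=1/1600$. Put $n=K+4\le2K$. For $0\le k\le K$ and $m=k+4$, define
\[
t_k=\frac{\eta m(m-1)}{2n},\qquad w_k=\frac{100\eta^2m^3}{n},\qquad e^k=g^k-\nabla f(x^k),
\]
\[
\Phi^k=2d(x^k,x^*)^2+2t_k\delta(x^k)+t_k^2\norm{g^k}^2+w_k\norm{e^k}^2 .
\]
Let $\E_k$ denote expectation given the history up to $(x^k,g^k)$. We claim that if $k<K$, $x^k\in\X$ and $\Phi^k<\rho^2$, then step $k$ stays in $\X$ and
\begin{equation}\label{eq:step}
\E_k\Phi^{k+1}\le\left(1+\tfrac1n\right)\Phi^k+3200\,\eta h_k\sigma^2 .
\end{equation}

We drop the index $k$, mark the index $k+1$ by $+$, and write $r=d(x,x^*)$, $\delta=\delta(x)$ and $s_+=s(x_+)$. We have $4\le m\le n-1$, $h\le\eta$, and
\begin{equation}\label{eq:par}
nh=\eta m,\quad p=\frac4m,\quad t=\frac{h(m-1)}2,\quad t_+=t+h,\quad w=100nmh^2,\quad w_+=\frac{100nh^2(m+1)^3}{m^2}.
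\end{equation}
Let $\gamma(\tau)=\Exp_x(-\tau g)$ for $0\le\tau\le h$. Since $h\le2t/3$, the Cauchy--Schwarz inequality gives
\[
d(\gamma(\tau),x^*)\le r+\tfrac23t\norm g\le\sqrt{\left(\tfrac12+\tfrac49\right)\Phi}<\rho .
\]
So $\gamma$ lies in $\X$. Identify the tangent spaces along $\gamma$ by parallel transport, and put
\[
\Delta_\xi=\nabla f_\xi(x_+)-\nabla f_\xi(x),\qquad\Delta=\E_\xi\Delta_\xi,\qquad a=-\langle g,\Delta\rangle\ge0,\qquad z=\sqrt{hLa}.
\]
The quantities $x_+,s_+,\Delta,a,z$ are determined by the history.

\emph{Step 1: function value and distance.} The function $f\circ\gamma$ is convex. Its derivative is $-\langle\nabla f(x),g\rangle$ at $0$ and $-\langle\nabla f(x),g\rangle+a$ at $h$. Hence
\begin{equation}\label{eq:f}
\delta_+\le\delta-h\langle\nabla f(x),g\rangle+ha,\qquad\delta(\gamma(\tau))\ge\delta-\tau\langle\nabla f(x),g\rangle .
\end{equation}
Lemma~\ref{lem:coco} gives $\norm{\dot\gamma+\nabla f(\gamma)}\le\norm e+z$ and $s_+\le s(\gamma)+z$. The latter implies $s(\gamma)^2\ge s_+^2/2-z^2$. Also $d(\gamma(\tau),x^*)\le r+\tau\norm g$. Integrating \eqref{eq:dist} over $[0,h]$ and doubling, we obtain
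\begin{equation}\label{eq:r}
2r_+^2\le2r^2-2h\delta+h^2\langle\nabla f(x),g\rangle-\frac{hs_+^2}{2L}+h^2a+\frac{2h\sigma^2}L+4h(\norm e+z)\left(r+\frac h2\norm g\right).
\end{equation}

\emph{Step 2: the estimator.} Without a refresh, $g_+=g+\Delta_\xi$ and $e_+=e+\Delta_\xi-\Delta$. By Lemma~\ref{lem:coco}, their second moments are at most $\norm g^2-2a+z^2$ and $\norm e^2+z^2$.

With a refresh, the second moments are $\norm{g+\Delta-e}^2+s_+^2/m$ and $s_+^2/m$. Moreover $\norm{g+\Delta}^2\le\norm g^2-2a+z^2\le\norm g^2$, because $hL\le2$. Averaging over the coin gives
\begin{align}
\E_k\norm{g_+}^2&\le\norm g^2-2a+z^2+p\left(2\norm g\norm e+\norm e^2+s_+^2/m\right),\label{eq:g}\\
\E_k\norm{e_+}^2&\le(1-p)\norm e^2+z^2+ps_+^2/m.\label{eq:e}
\end{align}

\emph{Step 3: the potential.} Add \eqref{eq:r}, the first inequality of \eqref{eq:f} times $2t_+$, \eqref{eq:g} times $t_+^2$, and \eqref{eq:e} times $w_+$. Then subtract $\Phi$. The terms in $\delta$ cancel. The coefficient of $\langle\nabla f(x),g\rangle$ is $h^2-2t_+h=-(t_+^2-t^2)$, and that of $\norm g^2$ is $t_+^2-t^2$. These two terms combine to $(t_+^2-t^2)\langle e,g\rangle$. Therefore
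\[
\E_k\Phi_+-\Phi\le T_1+T_2+T_3+2h\sigma^2/L,
\]
where
\begin{align*}
T_1&=(t_+^2-t^2+2pt_+^2+2h^2)\norm g\norm e+4hr\norm e+\big(pt_+^2+(1-p)w_+-w\big)\norm e^2,\\
T_2&=4hz\left(r+\tfrac h2\norm g\right)+\big(h^2+2t_+h-2t_+^2+hL(t_+^2+w_+)\big)a,\\
T_3&=\left(\frac{p(t_+^2+w_+)}m-\frac h{2L}\right)s_+^2 .
\end{align*}
We bound each term using \eqref{eq:par} and $m\ge4$.

In $T_1$, the coefficient of $\norm g\norm e$ equals $h^2(3m+6+2/m)\le13ht$. We have $pt_+^2\le2nh^2$. The inequality $(m-4)(m+1)^3\le m^4-m^3$ gives $(1-p)w_+-w\le-100nh^2$. By Young's inequality,
\[
13ht\norm g\norm e+4hr\norm e\le\frac{t^2\norm g^2+2r^2}{2n}+\left(\tfrac{169}2+4\right)nh^2\norm e^2 .
\]
Since $\frac{169}2+4+2<100$, we get $T_1\le\Phi/(2n)$.

In $T_2$, the bound $h/2\le t/3$ and Young's inequality give
\[
4hz\left(r+\tfrac h2\norm g\right)\le\frac{2r^2+t^2\norm g^2}{2n}+\left(4+\tfrac89\right)nh^2z^2\le\frac\Phi{2n}+5nh^3La .
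\]
Since $t_+=h(m+1)/2$, we have
\[
h^2+2t_+h\le0.96\,t_+^2,\qquad5nh^3\le4\eta t_+^2,\qquad hw_+=400\eta t_+^2\,\frac{m+1}m\le500\eta t_+^2 .
\]
The total coefficient of $a$ is thus at most $t_+^2(-1.04+505\eta L)<0$. So $T_2\le\Phi/(2n)$.

Finally $T_3\le0$, because
\[
\frac{p(t_+^2+w_+)}m=h^2\left(1+\tfrac1m\right)^2+400\eta h\left(1+\tfrac1m\right)^3\le800\eta h=\frac h{2L}.
\]
As $2h\sigma^2/L=3200\eta h\sigma^2$, this proves \eqref{eq:step}.

\emph{Step 4: summation.} Smoothness gives $\delta(x^0)\le LR^2/2$ and $\norm{\nabla f(x^0)}\le LR$. By \eqref{eq:var}, $s(x^0)\le\sigma+LR$, so $\E\norm{e^0}^2\le(\sigma^2+L^2R^2)/2$. Since $n\ge8$, we have $t_0\le\eta$ and $w_0\le800\eta^2$. Hence
\[
\E\Phi^0\le2R^2+\eta LR^2+\eta^2L^2R^2+\tfrac{801}2\eta^2(\sigma^2+L^2R^2)\le2.01R^2+401\eta^2\sigma^2 .
\]
Let $T$ be the first $k\le K$ with $\Phi^k\ge\rho^2$, and let $T=\infty$ if there is none. By the claim, the trajectory lies in $\X$ up to index $\min(T,K)$, and the stopped sequence $\Phi^{\min(k,T)}$ satisfies \eqref{eq:step}. We have $\sum_{k<K}h_k\le\eta K$ and $(1+1/n)^K\le2.72$. Therefore
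\[
\E\Phi^{\min(K,T)}\le2.72\left(2.01R^2+401\eta^2\sigma^2+3200\eta^2K\sigma^2\right)\le\Psi .
\]
Take $\cE=\{T=\infty\}$. Markov's inequality gives $\mathbb P(\cE^c)\le\Psi/\rho^2$, and $\E[\mathbf 1_\cE\Phi^K]\le\Psi$. The three bounds now follow from $t_K\ge\eta K/2$, $w_K\ge100\eta^2K^2$ and
\[
\norm{\nabla f(x^K)}^2\le(\norm{g^K}+\norm{e^K})^2\le(t_K^{-2}+w_K^{-1})\Phi^K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:rate} and~\ref{cor:cost}]
The choice of $\eta$ gives $10^4\eta^2K\sigma^2\le R^2$ and $1/\eta\le1600L+100\sigma\sqrt K/R$. Substituting into Theorem~\ref{thm:main} gives the rates. Solving for $K$ and using the cost bound $6K+4$ gives the complexities.
\end{proof}

\section{R-PAGE: Strongly Convex Case}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Let $y^j$ be the starting point of run $j$, with $y^J=\widehat x$, and put $R_j^2=2^{-j}R^2$. Let $\cE_j$ be the intersection of the events of Theorem~\ref{thm:main} for the runs before $j$. We show by induction that $\E[\mathbf 1_{\cE_j}d(y^j,x^*)^2]\le R_j^2$. This holds for $j=0$.

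Put $\Psi_j=6R_j^2+10^4\eta_j^2K_j\sigma^2$. On $\cE_j$, apply Theorem~\ref{thm:main} conditionally with $d(y^j,x^*)$ in place of $R$, and then take expectations. This gives $\mathbb P(\cE_j\setminus\cE_{j+1})\le\Psi_j/\rho^2$ and
\[
\E\big[\mathbf 1_{\cE_{j+1}}\delta(y^{j+1})\big]\le\frac{\Psi_j}{\eta_jK_j}\le\frac{\mu R_j^2}8+\frac{\mu R_j^2}8=\frac\mu2R_{j+1}^2 .
\]
Assumption~\ref{ass:growth} closes the induction. With $\cE=\cE_J$, the final error is at most $\mu R_J^2/2\le\varepsilon$.

Since $\mu\eta_jK_j\le49$, the same display gives $\Psi_j\le49R_j^2/4$. Hence $\mathbb P(\cE^c)\le25R^2/\rho^2$. Finally,
\[
\sum_{j<J}K_j=\cO\left(\frac{JL}\mu+\frac{2^J\sigma^2}{\mu^2R^2}\right),
\]
which is the stated cost.
\end{proof}

\section{R-PAGE: The Exact Constant}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The expected cost is at most $7K+B_0+2K=N$. Let $y$ be the output of the first phase. Theorem~\ref{thm:main} and Corollary~\ref{cor:rate} give
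\[
\E\,\delta(y)=\cO(K^{-1/2}),\qquad\E\norm{\nabla f(y)}^2=\cO(K^{-1}),\qquad\E\,d(y,x^*)^2=\cO(1).
\]
By \eqref{eq:var} and the Minkowski and Cauchy--Schwarz inequalities,
\[
\sqrt{\E\,s(y)^2}\le\sigma+\cO(K^{-1/4})=\sigma+\cO(\alpha^2).
\]

In the second phase $p=0$ and $hL=\alpha^2\le1$. Step 2 of the proof of Theorem~\ref{thm:main} gives
\[
\E_k\norm{g_+}^2\le\norm g^2-a,\qquad\E_k\norm{e_+}^2\le\norm e^2+\alpha^2a .
\]
So $\norm{e^k}^2+\alpha^2\norm{g^k}^2$ is a supermartingale. Since $B_0=(1-\cO(\alpha))N$, every $k$ satisfies
\[
\E\norm{e^k}^2\le(1+\alpha^2)\frac{\E\,s(y)^2}{B_0}+\alpha^2\E\norm{\nabla f(y)}^2\le(1+\cO(\alpha))\frac{\sigma^2}N .
\]
By smoothness, $hL\le1$ and the identity $2\langle\nabla f(x),g\rangle=\norm{\nabla f(x)}^2+\norm g^2-\norm e^2$,
\[
\delta_+\le\delta-h\langle\nabla f(x),g\rangle+\tfrac{Lh^2}2\norm g^2\le\delta-\tfrac h2\norm{\nabla f(x)}^2+\tfrac h2\norm e^2 .
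\]
Summing over the phase gives
\[
\E\norm{\nabla f(\widehat x)}^2\le\frac{2\E\,\delta(y)}{hK}+\max_k\E\norm{e^k}^2 .
\]
The first term is $\cO(\alpha^{-7/2}N^{-3/2})=\cO(\alpha/N)$.
\end{proof}

\section{R-SGD: A Convex Trap}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Multiplying distances by $\sigma/\Lambda$ and losses by $\sigma^2/\Lambda$ multiplies gradient norms by $\sigma$ and Hessians by $\Lambda$. It preserves the iterates if the stepsizes are divided by $\Lambda$. So we may assume $\Lambda=\sigma=1$ and $1/K\le R\le K$. Put
\[
D=R/2,\qquad\ell=\sqrt{R/(1200K)} .
\]
Then $\ell\le1/2$, $4\ell\le D$ and $300K\ell^2=D/2$. All stepsizes are at most $1/100$.

\emph{Step 1: the surface and the losses.} Let $\chi:\mathbb R\to[0,1]$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-\ell]$ and to $0$ on $[0,\infty)$. Define
\[
M(u)=\int_u^\infty\chi,\qquad\beta(v)=\frac1{2\sqrt{1+v^2}},\qquad\varphi(u,v)=1+\beta(v)M(u).
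\]
For $u\le0$ we have $|u|-\ell\le M(u)\le|u|$, and $M(u)=0$ for $u\ge0$.

Give $\mathbb R^2$ the metric $du^2+\varphi^2dv^2$. It dominates the Euclidean metric, so it is complete. Its curvature is $-\varphi_{uu}/\varphi=\beta\chi'/\varphi\le0$. Thus it is a Hadamard surface.

For $\xi=\pm1$ with equal probability, let
\[
f_\xi(u,v)=F(u)+\tfrac12(v-\xi)^2,\qquad F'(u)=-M(u)-\ell+M(D-u).
\]
In the orthonormal frame $(\partial_u,\partial_v/\varphi)$, the Hessian of $f_\xi$ has entries
\begin{align*}
H_{11}&=F''=\chi(u)+\chi(D-u),\\
H_{12}&=-\frac{\varphi_u(v-\xi)}{\varphi^2}=\frac{\beta\chi(u)(v-\xi)}{\varphi^2},\\
H_{22}&=\frac{1-(v-\xi)\varphi_v/\varphi}{\varphi^2}+\frac{\varphi_uF'}\varphi
=\frac1{\varphi^2}\left(1+\frac{\beta M}\varphi\cdot\frac{v(v-\xi)}{1+v^2}\right)+\chi(u)\frac{\beta(M+\ell)}\varphi .
\end{align*}
We have $v(v-\xi)/(1+v^2)\in[-\frac14,\frac32]$ and $\beta^2(v-\xi)^2\le\frac12$. Hence
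\[
\chi(u)\le H_{11}\le1,\qquad\frac3{4\varphi^2}\le H_{22}\le\frac72,\qquad H_{12}^2\le\frac{\chi(u)^2}{2\varphi^4}\le H_{11}H_{22}.
\]
So $0\preceq\nabla^2f_\xi\preceq5I$.

The minimizer of $f$ is $x^*=(u^*,0)$, where $M(D-u^*)=\ell$, so $u^*\in[D,D+2\ell]$. There $\norm{\nabla f_\xi(x^*)}=1$. Take $x^0=(-2\ell,0)$. Then $d(x^0,x^*)\le D+4\ell\le R$, which proves (a).

\emph{Step 2: geodesics.} Let $(q,\omega)$ be the velocity of a geodesic in the orthonormal frame, and put $b=\beta\chi/\varphi\in[0,\frac12]$. The geodesic equations are
\begin{equation}\label{eq:geo}
\dot u=q,\qquad\dot v=\omega/\varphi,\qquad\dot q=-b\omega^2,\qquad\dot\omega=bq\omega .
\end{equation}
In particular $u$ is concave along every geodesic. A step of size $\eta$ from $(u,v)$ follows \eqref{eq:geo} for time $\eta$, starting from $q(0)=-F'(u)$ and $\omega(0)=-(v-\xi)/\varphi$. Call its endpoint $(u_+,v_+)$.

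Call a step \emph{long} if $\eta\ge300\ell$. Since the stepsizes are nonincreasing, the long steps come first.

\emph{Step 3: long steps cannot escape horizontally.} Let $S=[-1,-2\ell]\times[-\frac12,\frac12]$, which contains $x^0$. For a step from $S$ we have $\varphi\le\frac32$ at the start, and
\[
|u|\le q(0)\le\tfrac32|u|,\qquad\tfrac13\le|\omega(0)|\le\tfrac32 .
\]
The speed is therefore at most $3$. By concavity, $u(\tau)\le u(1-\frac32\eta)\le-\ell$ throughout the step, so $\chi=1$ there. Also $u(\tau)\ge-1.03$ and $|v(\tau)|\le0.53$, which gives $b\ge\frac14$. From $|\dot\omega|\le\frac32|\omega|$ we get $|\omega|\ge0.3$. Thus $-\frac92\le\dot q\le-\frac1{50}$ throughout the step.

For a long step it follows that
\begin{align*}
u_+&\le u\left(1-\tfrac32\eta\right)-\frac{\eta^2}{100}\le-2\ell+3\eta\ell-\frac{\eta^2}{100}\le-2\ell,\\
u_+&\ge u(1-\eta)-\tfrac94\eta^2\ge-1 .
\end{align*}
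So a long step can leave $S$ only through $|v_+|>\frac12$.

\emph{Step 4: a vertical escape is unlikely.} By \eqref{eq:geo},
\[
\ddot v=\frac{2bq\omega}\varphi-\frac{\varphi_v}\varphi\cdot\frac{\omega^2}{\varphi^2}.
\]
Since $|\varphi_v/\varphi|\le\frac12$, we have $|\ddot v|\le9$ during a step from $S$. With $c=\varphi(u,v)^{-2}\in[\frac49,1]$, this gives
\[
|v_+-v+\eta c(v-\xi)|\le\tfrac92\eta^2 .
\]
The speed bound also gives $|v_+-v|\le0.03$.

If $v\ge\frac14$, then $v_+-v\le\eta c(\xi-\frac18)$, because $\frac92\eta\le c/8$. Put $\lambda=25\log(4K)$, so that $\lambda\eta c\le\frac14$. Then
\[
\E_\xi\exp\big(\lambda(v_+-v)\big)\le\exp\left(\tfrac12(\lambda\eta c)^2-\tfrac18\lambda\eta c\right)\le1 .
\]
Write $x^k=(u_k,v_k)$. Thus $\exp(\lambda v_k)$ is a supermartingale while the iterates are in $S\cap\{v\ge\frac14\}$.

If the first exit from $S$ has $v>\frac12$, there is an index $j<K$ with $v_j\in[0.25,0.28]$ from which the iterates stay in $S\cap\{v\ge\frac14\}$ until the exit. For fixed $j$, optional stopping bounds the probability of this by $\exp(-0.22\lambda)=(4K)^{-5.5}$. The case $v<-\frac12$ is symmetric. With probability at least $1-2K(4K)^{-5.5}\ge0.99$, all long steps therefore end in $S$.

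\emph{Step 5: short steps are too slow.} For any step, concavity of $u$ gives
\[
u_+\le u+\eta(M(u)+\ell)\le\max\{u,0\}+\eta\ell .
\]
On the event of Step 4, all iterates thus satisfy $u\le300K\ell^2=D/2$.

The function $\max\{u-D/2,0\}$ is g-convex, because the metric is Euclidean for $u>0$ and the function vanishes for $u\le D/2$. So $\{u\le D/2\}$ is geodesically convex and contains the convex hull of the iterates. Since $F'\le-\ell$ on $(-\infty,D]$, every point of this set has
\[
\delta\ge\frac{\ell D}2=\frac14\sqrt{\frac{R^3}{1200K}}\ge\frac1{140}\sqrt{\frac{R^3}K}.
\]
Undoing the scaling proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Take $\Lambda=L/(100\log(4K))$. Then $5\Lambda\le L$, and $\Lambda R/\sigma=\sqrt K/(100\log(4K))$ lies in $[1/K,K]$ for $K\ge100$. Apply Theorem~\ref{thm:sgd} and Corollary~\ref{cor:rate}.
\end{proof}

\section{Lower Bounds: Proofs}

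\begin{proof}[Proof of Theorem~\ref{thm:line}]
First let $f_\xi(x)=\frac12\xi L(x-\theta)^2$, where $\xi$ is Bernoulli with mean $q=1/(2N)$ and $\theta$ is uniform on $\{\pm R\}$. The variance at $x^*=\theta$ is zero. With probability at least $1-qN=\frac12$, all sampled losses vanish, and the output is then independent of $\theta$. Hence $\E(\widehat x-\theta)^2\ge R^2/2$. This gives
\[
\E\,\delta(\widehat x)\ge\frac{LR^2}{8N},\qquad\E|f'(\widehat x)|^2\ge\frac{L^2R^2}{8N^2}.
\]

Next let $f_\xi(x)=\frac\lambda2x^2-\xi x$, where $\xi\sim\mathcal N(\lambda\theta,\sigma^2)$ and $0<\lambda\le L$. Draw $\theta$ from the density $R^{-1}\cos^2(\pi\theta/2R)$ on $[-R,R]$. The van Trees inequality \citep{gill} bounds the Bayes squared error from $n$ samples below by $1/(nI+I_0)$. Here $I=\lambda^2/\sigma^2$ is the Fisher information of one sample and $I_0=\pi^2/R^2$ is that of the prior. Jensen's inequality in $n$ gives
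\[
\E(\widehat x-\theta)^2\ge\frac1{N\lambda^2/\sigma^2+\pi^2/R^2}.
\]
Taking $\lambda=L$ gives the remaining gradient bound. Taking $\lambda=\min\{L,\pi\sigma/(R\sqrt N)\}$ gives $\E\,\delta(\widehat x)\ge\lambda R^2/(4\pi^2)$. Together with the first family, this proves the bound on $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
By scaling, assume $\kappa=-1$, so $z=R$. Put $G=\sigma\sqrt{R/(8N)}$. The hypothesis on $N$ says that $G\le L$. The function $f_\theta=G\log\cosh d(\cdot,\theta)$ is smooth, has gradient norm at most $G$, and has Hessian eigenvalues $G$ and $G/\cosh^2d(\cdot,\theta)$. So it is g-convex and $L$-smooth.

Let $\theta$ be uniform on $J=\lceil\exp(R/2)\rceil$ equally spaced points of the circle of radius $R$ about $x^0$. Since $J\le4\cosh(R/2)$, any two of these points, at distance $d$, satisfy
\[
\sinh(d/2)\ge\sinh R\,\sin(\pi/J)\ge\frac{2\sinh R}J\ge\sinh(R/2).
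\]
They are therefore at least $R$ apart.

By the chain rule, the Kullback--Leibler divergence of the transcript under $f_\theta$ from the transcript under pure noise is at most $NG^2/\sigma^2=R/8$. This also bounds the mutual information between $\theta$ and the transcript. By Fano's inequality, any guess of $\theta$ is wrong with probability at least
\[
1-\frac{R/8+\log2}{\log J}\ge\frac12 .
\]
Applying this to the candidate nearest to $\widehat x$ shows that $d(\widehat x,\theta)\ge R/2$ with probability at least $\frac12$. On that event, $f_\theta(\widehat x)\ge G(R/2-\log2)\ge0.4GR$. Hence some $\theta$ has
\[
\E\,\delta(\widehat x)\ge0.2\,GR\ge\frac{\sigma R}{15}\sqrt{\frac RN}.\qedhere
\]
\end{proof}

\section{Auxiliary Results}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:coco}]
Under the identification, $\frac d{d\tau}\nabla f_\xi(\gamma(\tau))=H_\xi(\tau)v$, where $H_\xi(\tau)$ is the transported Hessian. It is symmetric with spectrum in $[0,L]$, so $\norm{H_\xi v}^2\le L\langle v,H_\xi v\rangle$. By the Cauchy--Schwarz inequality,
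\[
\norm{\nabla f_\xi(\gamma(\tau'))-\nabla f_\xi(\gamma(\tau))}^2\le h\int_0^h\norm{H_\xi v}^2\le hL\,\big\langle v,\nabla f_\xi(\gamma(h))-\nabla f_\xi(\gamma(0))\big\rangle .
\]
Taking expectations gives $a\ge0$ and the first bound. The second follows from the triangle inequality in $L^2$, since centering does not increase a second moment.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
Let $c:[0,1]\to\M$ be a minimizing geodesic from $x$ to $x^*$, with initial velocity $\nu$. It lies in $\X$, and $\norm\nu=d(x,x^*)$. Put $\psi=-\langle\nabla f(x),\nu\rangle$. Convexity gives $\psi\ge\delta(x)$. Since $\nabla f(x^*)=0$, Lemma~\ref{lem:coco} applies to $c$ with $h=1$ and $a=\psi$. It gives $s(x)\le\sigma+\sqrt{L\psi}$. This implies \eqref{eq:var}, and also $s(x)^2\le2\sigma^2+2L\psi$. Hence
\begin{equation}\label{eq:psi}
2\psi\ge\delta(x)+\frac{s(x)^2-2\sigma^2}{2L}.
\end{equation}

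The function $r^2$ is locally Lipschitz, so it is differentiable almost everywhere and is the integral of its derivative. Let $\tau_0$ be an interior point of differentiability and take $x=\gamma(\tau_0)$. Extend $c$ to a smooth family of curves $c_\tau$ from $\gamma(\tau)$ to $x^*$, and let $A(\tau)=\int_0^1\norm{\dot c_\tau}^2$. Then $A\ge r^2$ with equality at $\tau_0$, so the two derivatives agree there. The first variation formula gives
\[
(r^2)'(\tau_0)=A'(\tau_0)=-2\langle\dot\gamma,\nu\rangle=-2\psi-2\langle\dot\gamma+\nabla f(x),\nu\rangle .
\]
Now \eqref{eq:psi} and the Cauchy--Schwarz inequality give \eqref{eq:dist}.
\end{proof}

\end{document}
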